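\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,paralist,fullpage,algorithm2e,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}

\title{Conditional Sparse $\ell_p$-norm Regression Without Sparsifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In {\em conditional linear regression}, a linear predictor has small $\ell_p$
loss on an event of probability about $\mu$ that is described by a $k$-DNF over
$n$ Boolean attributes. Neither the predictor nor the event is known. For
predictors of constant sparsity, Hainline, Juba, Le and Woodruff showed how to
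find, in polynomial time, an event of nearly the same probability and a
predictor whose loss is larger by a factor of $\tilde{O}(n^{k/2})$. Their proof
uses spectral sparsifiers, Lewis weights, Rademacher bounds, and an algorithm
for red-blue set cover. We give a short, self-contained proof. It rounds the
predictor to a grid and finds the event by a greedy cover, whose loss is bounded
by one application of the Cauchy--Schwarz inequality. The only theorem we quote
is the Chernoff bound. The approximation factor and the number of examples are
both at most those of the original theorem.
\end{abstract}

\section{Introduction}
A simple model may describe one group of customers or patients well and everyone
else badly. Such a model is still valuable, provided that it comes with a rule
saying to whom it applies.

Juba~\cite{juba17} posed the problem of learning the model and the rule together.
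An example consists of Boolean attributes $\vec{X}\in\{0,1\}^n$, real attributes
$\vec{Y}\in\bbR^d$ and a target $Z$. One seeks a $k$-DNF $c$ that $\vec{X}$
satisfies reasonably often, and a vector $\vec{a}$ such that
$\langle\vec{a},\vec{Y}\rangle$ is close to $Z$ when it does. The main theorem of
Hainline, Juba, Le and Woodruff~\cite[Theorem~10]{hjlw19} solves this problem for
$O(1)$-sparse $\vec{a}$. It gives up only an $\eta$ fraction of the target
probability and a factor of $\tilde{O}(n^{k/2})$ in the $\ell_p$ loss.

Their algorithm lists candidate predictors and then seeks a condition for each.
Both stages rest on substantial results. The list is obtained by guessing a
sparsifier of the unknown regression problem and solving a convex program for
each guess. The sparsifier exists by the theorems of Batson et al.~\cite{bss12}
for $p=2$ and of Cohen and Peng~\cite{cp15} for other $p$, and a Rademacher bound
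relates the sample to the distribution. The condition is obtained from a weighted
extension of the algorithms of Peleg~\cite{peleg07} and Zhang et
al.~\cite{zmj17}, used as a black box.

We keep the two stages, but replace each by a procedure that can be analyzed in
full in a few lines:
\begin{compactenum}
\item {\em The candidates form a grid} (Lemma~\ref{grid-lem}). With norm bound $b$
and target loss $\epsilon$, the original theorem already allows time polynomial
in $b$ and $1/\epsilon$. That is enough to try every sparse vector whose entries
are multiples of $\epsilon/b$. No optimization is needed, all $p$ are treated
alike, and generalization is a union bound over a finite set.
\item {\em The condition is a greedy cover} (Lemma~\ref{cover-lem}). We price the
terms by dividing the loss of each example equally among the terms that it
satisfies. The Cauchy--Schwarz inequality shows that a cheap condition has small
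loss, and produces the factor $n^{k/2}$.
\end{compactenum}
Theorem~\ref{mainthm} combines the two. Corollary~\ref{hjlw-cor} checks that the
result contains the guarantees of Hainline et al., sample complexity included.
The theorem gives slightly more: the sample size does not depend on $d$, and the
factor $\tilde{O}(n^{k/2})$ can be attained even for the $p$th power of the loss.

\subsection{Relationship to other work}
The plan of labeling the data by the residuals of each candidate, and then
searching for a condition, is due to Juba~\cite{juba17} and Hainline et
al.~\cite{hjlw19}. Discretizing a bounded parameter space is a standard device.
Calderon et al.~\cite{cjllr20} and Juba and Liang~\cite{jl22} later dispensed with
sparsity. They make further assumptions about the distribution, so their results
do not imply the theorem considered here.

The search for a condition is a partial version of the red-blue set cover problem
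of Carr et al.~\cite{cdkm00}. The closest antecedent of Lemma~\ref{cover-lem} is
the algorithm of Peleg~\cite{peleg07}, which Zhang et al.~\cite{zmj17} adapted to
partial covers. It discards the sets that are too heavy, sets aside the elements
whose degree exceeds a threshold, and runs a greedy cover on the rest. We retain
the first and last steps, and our analysis of the greedy step is the classical
one~\cite{chvatal79,wolsey82,slavik97}. In place of the threshold we use equal
shares, which are the Shapley values of the coverage function.

The resulting inequality bounds a coverage function by the square root of a
linear function. Goemans et al.~\cite{ghim09} obtained bounds of this form for all
monotone submodular functions by computing ellipsoids, and Iyer and
Bilmes~\cite{ib13} applied them to covering problems. In our setting the linear
function can simply be written down. We do not claim a new exponent for red-blue
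set cover. With $N$ sets, Chlamt\'a\v{c} et al.~\cite{cmv23} obtain an
$\tilde{O}(N^{1/3})$-approximation by a more involved argument that rounds linear
programs.

\section{Preliminaries}
We state the task and then develop the two subroutines. As in~\cite{hjlw19}, the
width $k$, the sparsity $s$ and the exponent $p\geq 1$ are constants. Running
times count operations on real numbers.

\subsection{The conditional regression task}
A {\em term} is a conjunction of at most $k$ literals, and a {\em condition}, or
$k$-DNF, is a disjunction of terms. There are $N=O(n^k)$ terms, and hence at most
$2^N$ conditions. We abbreviate $\Pr[c(\vec{X})=1]$ to $\Pr[c]$ and put
\[
L(\vec{a},c)=\bbE\big[\,|\langle\vec{a},\vec{Y}\rangle-Z|^p\;\big|\;c(\vec{X})=1\big]^{1/p}.
\]
A vector $\vec{a}\in\bbR^d$ is {\em admissible} if it has at most $s$ nonzero
entries and $\|\vec{a}\|_2\leq b$.

\begin{definition}[Conditional $s$-sparse $\ell_p$-norm regression]\label{task-def}
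The input consists of $b,\epsilon>0$, $\mu,\eta,\delta\in(0,1)$, and i.i.d.\ copies
of $(\vec{X},\vec{Y},Z)$, where $\|\vec{Y}\|_2\leq b$ and $|Z|\leq b$. It is promised
that some admissible $\vec{a}^*$ and some condition $c^*$ satisfy
$\Pr[c^*]\geq(1+\eta)\mu$ and $L(\vec{a}^*,c^*)\leq\epsilon$. An algorithm solves the
task with {\em approximation factor} $\alpha$ if, with probability at least
$1-\delta$, it returns an admissible $\hat{a}$ and a condition $\hat{c}$ with
$\Pr[\hat{c}]\geq(1-\eta)\mu$ and $L(\hat{a},\hat{c})\leq\alpha\epsilon$.
\end{definition}

The theorem of Hainline et al.\ solves this task in polynomial time.\footnote{%
We have repaired two misprints. Their Definition~1 has the exponent $1/p$ in the
conclusion but omits it from the promise, and their formula for $\alpha$ contains
an extra factor of $\epsilon$. Read literally, either would demand a loss below
the optimum when $\vec{Y}=0$ and $Z$ is a small constant.}
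With the constants suppressed (among them an accuracy parameter $\gamma$), its
approximation factor and sample size are
\begin{gather}
\alpha=\tilde{O}\Big(n^{k/2}\big(\log b+\log\tfrac1\eta+\log\log\tfrac1\delta\big)\Big),\label{old-alpha}\\
\Theta\Big(\frac{b^3}{\mu\epsilon\eta^2}\big(n^k+\log\tfrac{dm_0}{\delta}\big)+m_0\Big),
\quad\text{where }
m_0=\Theta\Big(\frac{(b/\epsilon)^{2p}}{\mu}\big(b^2+\log\tfrac1\delta\big)\Big).\label{old-m}
\end{gather}
These expressions are to be read with $\epsilon\leq1\leq b$.\footnote{%
The term $\log b$ presupposes $b\geq1$, and $\epsilon\leq1$ is part of Juba's
formulation~\cite{juba17}. Some such restriction is necessary. Let $p=4$, $s=1$,
$\vec{X}$ be constant, $Z=b$ and $\vec{Y}=(1,1)$, except that with probability
$b^{-4}$ one fixed, unknown coordinate equals $b/2$. Predictors supported on that
coordinate have loss $\Omega(b)$, the other coordinate predicts $Z$ exactly, and
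telling them apart takes $\Omega(b^4)$ examples. For $\epsilon=b^{0.9}$, however,
\eqref{old-alpha} and \eqref{old-m} would give loss $o(b)$ from $O(b^{2.8})$ examples.}
Our bounds will hold for all $b$ and $\epsilon$.

We may assume that $\eta,\delta\leq1/2$, since they can be decreased. We may also
assume that $\epsilon\leq b$, since otherwise the zero vector and a condition that
is always true solve the task. Put
\[
\rho=\frac{b^2+b}{\epsilon}\geq1,\qquad
\epsilon_1=(2s+1)\epsilon,\qquad
K=\sqrt{N\big(1+\ln(2/\eta)\big)}.
\]
Every admissible $\vec{a}$ satisfies $|\langle\vec{a},\vec{Y}\rangle-Z|\leq\rho\epsilon$.

\subsection{Covering with shared weights}
Consider $m$ examples with weights $w_1,\ldots,w_m\geq0$. We identify a term or
condition $c$ with the set of indices of the examples that satisfy it. Thus $|c|$
is their number and $w(c)=\sum_{j\in c}w_j$ is their weight. Given a size $t>0$ and
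a budget $\lambda$, the subroutine $\mathsf{Cover}(w,t,\lambda)$ has two steps.
\begin{compactenum}
\item Let $\calS$ be the family of terms $T$ with $w(T)\leq\lambda$, and let $D_j$ be
the number of these that contain $j$. Give each $T\in\calS$ the {\em price}
$\pi(T)=\sum_{j\in T}w_j/D_j$.
\item Start from the empty disjunction $c$. While $|c|<(1-\eta/2)t$, add a term
$T\in\calS$ that minimizes $\pi(T)/|T\setminus c|$ among those with
$T\setminus c\neq\emptyset$, and fail if there is none. Return $c$.
\end{compactenum}

\begin{lemma}[Greedy cover]\label{cover-lem}
If some condition $c^*$ has $|c^*|\geq t$ and $w(c^*)\leq\lambda$, then
$\mathsf{Cover}(w,t,\lambda)$ does not fail, and its output satisfies $w(c)\leq K\lambda$.
\end{lemma}
\begin{proof}
The terms of $c^*$ all lie in $\calS$. At most $D_j$ of them contain $j$, so their
prices sum to at most $w(c^*)\leq\lambda$. When $|c|=u<t$, they cover at least $t-u$
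examples outside $c$. By averaging, a greedy step is then possible, and if it
raises $|c|$ to $u'$, its price is at most $\lambda(u'-u)/(t-u)$. The steps before
the last therefore cost at most
$\lambda\int_0^{(1-\eta/2)t}\frac{du}{t-u}=\lambda\ln(2/\eta)$ in total. The last costs
$\pi(T)\leq w(T)\leq\lambda$. By the Cauchy--Schwarz inequality,
\[
w(c)^2\leq\Big(\sum_{j\in c}\frac{w_j}{D_j}\Big)\Big(\sum_{j\in c}w_jD_j\Big)
\leq\Big(\sum_{T\text{ chosen}}\pi(T)\Big)\Big(\sum_{T\in\calS}w(T)\Big)
\leq\lambda\big(1+\ln\tfrac2\eta\big)\cdot N\lambda.\qedhere
\]
\end{proof}

\subsection{A grid of predictors}
For a set $I$ of coordinates, let $G$ be the set of admissible vectors that are
supported on $I$ and whose entries are integer multiples of $\epsilon/b$. When
$d\leq2^N$, our proof works with $I=\{1,\ldots,d\}$, and only the rounding step of the
next lemma is needed. To handle every $d$, we drop the coordinates that are almost
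always negligible.

Say that coordinate $i$ is {\em large} in an example if $|y_i|>\epsilon/b$, and let
$h=\lceil\rho^p\ln(2s/\delta)\rceil$. The subroutine $\mathsf{Grid}$ takes a {\em pilot
sample}. For each term it marks the first $h$ pilot examples that satisfy the term
(all of them, if there are fewer). It lets $I$ be the set of coordinates that are
large in some marked example, and returns $G$.

\begin{lemma}[Rounding]\label{grid-lem}
We always have $|G|\leq(1+2Nh\rho^3)^s$. Given that at least $h$ pilot examples satisfy
$c^*$, with probability at least $1-\delta/2$ some $\vec{a}^\circ\in G$ has
$L(\vec{a}^\circ,c^*)\leq\epsilon_1$.
\end{lemma}
\begin{proof}
At most $Nh$ examples are marked, each has at most $b^4/\epsilon^2\leq\rho^2$ large
coordinates, and an entry has at most $2b^2/\epsilon\leq2\rho$ possible nonzero values.
This gives the bound on $|G|$.

The first $h$ examples that satisfy $c^*$ are independent draws from the
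distribution conditioned on $c^*$. Each is among the first $h$ for some term of
$c^*$, and so is marked. Hence a coordinate that is large with conditional
probability at least $\rho^{-p}$ is missing from $I$ with probability at most
$e^{-h/\rho^p}\leq\delta/(2s)$. So with probability at least $1-\delta/2$, all such
coordinates in the support of $\vec{a}^*$ lie in $I$. Suppose that they do.

Form $\vec{a}^\circ\in G$ by rounding the entries of $\vec{a}^*$ in $I$ toward zero, and
setting the others to zero. A rounded entry changes the prediction by at most
$(\epsilon/b)\cdot b=\epsilon$. A deleted entry changes it by $|a^*_iY_i|$, which is at
most $b^2\leq\rho\epsilon$ always, and at most $\epsilon$ unless $i$ is large. For such an
entry,
\[
\bbE\big[\,|a^*_iY_i|^p\;\big|\;c^*\big]\leq\epsilon^p+\rho^{-p}(\rho\epsilon)^p\leq(2\epsilon)^p.
\]
The triangle inequality now gives $L(\vec{a}^\circ,c^*)\leq\epsilon+s\cdot2\epsilon=\epsilon_1$.
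\end{proof}

\section{The grid algorithm for conditional regression}
Algorithm~\ref{galg} builds the grid from the pilot sample and runs $\mathsf{Cover}$ on
a second, independent sample. It tries every grid point, and every possible number
$t$ of examples satisfying $c^*$. It then keeps the pair with the least average
loss. From here on, $|c|$ refers to the second sample, and $w_{\vec{a}}$ denotes the
weights $|\langle\vec{a},\vec{y}^{(j)}\rangle-z^{(j)}|^p$ on that sample.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A pilot sample of size $m$, further examples
$(\vec{x}^{(j)},\vec{y}^{(j)},z^{(j)})_{j=1}^m$, and $b,\epsilon,\mu,\eta,\delta$.}
\Output{An admissible vector and a condition, or INFEASIBLE.}
\Begin{
$G\gets\mathsf{Grid}(\text{pilot sample})$\;
\ForAll{$\vec{a}\in G$ and integers $t\in[\mu m,m]$}{
  Run $\mathsf{Cover}(w_{\vec{a}},\,t,\,4\epsilon_1^p\,t)$. If it returns a condition $c$, record $(\vec{a},c)$.\;
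}
\Return{a recorded pair minimizing $w_{\vec{a}}(c)/|c|$, or INFEASIBLE if there is none.}
}
\caption{Grid Regression}\label{galg}
\end{algorithm}

\begin{theorem}[Conditional sparse $\ell_p$-norm regression]\label{mainthm}
There is a constant $C=C(p,s)$ such that, whenever
\begin{equation}\label{new-m}
\alpha\geq(2s+1)(15K)^{1/p}\qquad\text{and}\qquad
m\geq\frac{C}{\mu}\left(\frac{N+\ln(1/\delta)}{\eta^2}
+\rho^p\Big(\frac{N}{\alpha^p}+\ln\frac{\rho}{\delta}\Big)\right),
\end{equation}
Algorithm~\ref{galg} solves the task of Definition~\ref{task-def} with approximation
factor $\alpha$. It uses $2m$ examples and time polynomial in $m$ and $d$.
\end{theorem}

We pass between the sample and the distribution by the following standard bound.

\begin{theorem}[Chernoff bound; see {\cite[Chapter~1]{dp09}}]\label{chernoff}
Let $S$ be a sum of independent random variables with values in $[0,B]$, let
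$0<\theta\leq1$, and let $U\geq\bbE S$. Then
\[
\Pr[S\geq(1+\theta)U]\leq e^{-\theta^2U/(3B)}\qquad\text{and}\qquad
\Pr[S\leq(1-\theta)\bbE S]\leq e^{-\theta^2\bbE S/(2B)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
For large $C$, each of $N$, $h$ and $\rho$ is at most $\mu m$. So $|G|$ is polynomial in
$m$, and the claim about the running time follows.

Since $(1-\eta/2)\Pr[c^*]\geq\mu$, the Chernoff bound shows that at least $\mu m\geq h$
pilot examples satisfy $c^*$, except with probability
$e^{-\eta^2\mu m/8}\leq\delta/10$. Thus the vector $\vec{a}^\circ$ of
Lemma~\ref{grid-lem} exists except with probability $6\delta/10$. Fix a pilot sample
for which it does. This fixes $G$ and $\vec{a}^\circ$.

For a fixed condition $c$ and $\vec{a}\in G$, the count $|c|$ is a sum of independent
indicators and has mean $m\Pr[c]$. The weight $w_{\vec{a}}(c)$ is a sum of independent
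variables in $[0,(\rho\epsilon)^p]$ and has mean $m\Pr[c]\,L(\vec{a},c)^p$. Consider the
following events.
\begin{compactenum}[(i)]
\item $|c^*|\geq(1-\eta/2)\,m\Pr[c^*]$.
\item $w_{\vec{a}^\circ}(c^*)\leq2\epsilon_1^p\,m\Pr[c^*]$.
\item Every $c$ has $|c|<(1+\eta/2)\,m\max\{\Pr[c],(1-\eta)\mu\}$.
\item Every $c$ and $\vec{a}\in G$ with $\Pr[c]\geq\mu/2$ and $L(\vec{a},c)>\alpha\epsilon$ have
$w_{\vec{a}}(c)>\frac12(\alpha\epsilon)^p\,m\Pr[c]$.
\end{compactenum}
Apply Theorem~\ref{chernoff} with $\theta=\eta/2,\,1,\,\eta/2,\,1/2$ respectively, taking
union bounds in (iii) and (iv). The four failure probabilities are at most
\[
e^{-\eta^2\mu m/8},\qquad e^{-\mu m/(3\rho^p)},\qquad
2^Ne^{-\eta^2\mu m/24},\qquad 2^N|G|\,e^{-\alpha^p\mu m/(16\rho^p)}.
\]
As $\ln|G|=O(\ln N+\ln(\rho/\delta))$, each is at most $\delta/10$ by \eqref{new-m} when $C$
is large. It remains to show that the algorithm succeeds when (i)--(iv) hold.

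Let $t=|c^*|$. By (i), $t\geq\mu m$ and $t\geq m\Pr[c^*]/2$, so (ii) gives
$w_{\vec{a}^\circ}(c^*)\leq4\epsilon_1^pt$. By Lemma~\ref{cover-lem}, the iteration for
$\vec{a}^\circ$ and $t$ records a condition of size at least $(1-\eta/2)t\geq3t/4$ and
weight at most $4K\epsilon_1^pt$. The algorithm therefore returns a pair
$(\hat{a},\hat{c})$ with
\[
w_{\hat{a}}(\hat{c})/|\hat{c}|\leq6K\epsilon_1^p\leq\tfrac25(\alpha\epsilon)^p.
\]
Like every recorded condition, $\hat{c}$ has size at least
$(1-\eta/2)\mu m\geq(1+\eta/2)(1-\eta)\mu m$. So (iii) forces
$\Pr[\hat{c}]>(1-\eta)\mu\geq\mu/2$ and $|\hat{c}|<\frac54m\Pr[\hat{c}]$. It follows that
$w_{\hat{a}}(\hat{c})\leq\frac12(\alpha\epsilon)^pm\Pr[\hat{c}]$, and (iv) gives
$L(\hat{a},\hat{c})\leq\alpha\epsilon$.
\end{proof}

The least $\alpha$ allowed by \eqref{new-m} has $\alpha^p=O(\sqrt{n^k\log(1/\eta)})$. A
larger choice needs fewer examples and yields the original theorem.

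\begin{corollary}[The guarantees of Hainline et al.]\label{hjlw-cor}
Conditional $s$-sparse $\ell_p$-norm regression can be solved in polynomial time with
$\alpha=O(\sqrt{n^k\log(1/\eta)})$ from
\[
O\left(\frac{n^k+\log(1/\delta)}{\mu\eta^2}+\frac{\rho^p\,(\rho+\log(1/\delta))}{\mu}\right)
\]
examples. For $\epsilon\leq1\leq b$, these bounds are within \eqref{old-alpha} and \eqref{old-m}.
\end{corollary}
\begin{proof}
Take $\alpha=15(2s+1)K\geq\sqrt{N}$. Since $1-p/2\leq1/(p+1)$ for $p\geq1$,
\[
\rho^pN/\alpha^p\leq\rho^pN^{1/(p+1)}\leq\max\{\rho^{p+1},N\}.
\]
Together with $\ln\rho\leq\rho$, this turns \eqref{new-m} into the stated sample size. If
$\epsilon\leq1\leq b$, then $b^3/\epsilon\geq1$, so our first summand is within the first
summand of \eqref{old-m}. Also $\rho\leq2b^2/\epsilon$, so $\rho^p=O((b/\epsilon)^{2p})$ and
$\rho^{p+1}=O(b^2(b/\epsilon)^{2p})$. Our second summand is therefore $O(m_0)$.
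\end{proof}

\section{Directions for future work}
The dependence of the approximation factor on $n$ comes entirely from
Lemma~\ref{cover-lem}. It would be interesting to reach the exponent $1/3$ of
Chlamt\'a\v{c} et al.~\cite{cmv23} by an argument of similar length. The grid, like the
list of Hainline et al., has size exponential in $s$. The algorithms that avoid
this~\cite{cjllr20,jl22} are far more elaborate, and we do not know whether their
guarantees also have elementary proofs.

\end{document}
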